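# Quantifying How Far Federated Averaging Is From Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) trains a model by letting each client take $K$ gradient steps of size $\eta$ on its own loss, and then averaging the results. For a few special families of losses, this is known to be gradient descent on a *surrogate* loss, which explains why the iterates settle. In general no such surrogate exists, and it has remained open what FedAvg can then do, and how close to a fixed point it can be brought. In this paper, we answer both questions. We first show that the global loss places no constraint on the update: for any $\eta>0$ and $K\geq2$, every smooth vector field can be produced exactly, on any compact set, by redistributing loss among the clients. We then consider $L$-smooth clients with heterogeneity $\zeta$, and identify a sharp threshold of order $(\eta KL)^2\zeta$. FedAvg brings the size of its update down to this order at a dimension-free rate, whereas client-drift bounds give only $\eta KL\zeta$. Going below it by a constant factor requires exponentially many queries in the dimension, for every algorithm, even with four clients whose average loss is a known strongly convex quadratic. We also determine the threshold when third derivatives are bounded.

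## 1 Introduction

Federated learning is concerned with minimising an average of losses $f=\frac1M\sum_m f_m$, where each $f_m$ is held by a different client. Its basic algorithm is FedAvg (McMahan et al., 2017). In each round, every client runs a few steps of gradient descent from the current model, and the server averages the displacements. It is common to treat this average as though it were a gradient, and pass it to an optimiser such as Adam (Reddi et al., 2021).

The averaged displacement is not the gradient of $f$, and the fixed points of FedAvg need not be stationary points of $f$. This is often accepted, on the view that FedAvg optimises some nearby objective instead. Charles & Rush (2022) showed that this view is correct for certain losses and wrong for others, and left open the behaviour of FedAvg outside the cases where it is correct. Which vector fields can occur? How well can they be approximated by gradients? Can a fixed point be found efficiently, perhaps with a better server optimiser?

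We resolve these questions using an idea from inverse reinforcement learning. Skalse & Abate (2024) observe that if one model is invariant to a transformation and a second model is not, then that transformation can be used to steer the second model while the first registers nothing. This works however close the two models are. One of their transformations moves reward between outcomes while preserving its mean. We move *loss between clients* while preserving its mean. Gradient descent cannot detect this, but FedAvg with two local steps can.

Without bounds on the redistribution, this gives complete control over the update. Under standard smoothness and heterogeneity bounds, it gives control at the scale $(\eta KL)^2\zeta$. We prove that it gives no more: above this scale, FedAvg always has a surrogate loss.

### 1.1 Related Work

The closest work is that of Charles & Konečný (2021) and Charles & Rush (2022). The former derive an exact surrogate for quadratic losses. The latter extend this to certain generalised linear models, and give examples where the update is not a gradient and has closed integral curves. Our upper bound needs no structure beyond smoothness and bounded heterogeneity. Our lower bound matches it, and applies to all algorithms. Fixed points of FedAvg are also studied by Pathak & Wainwright (2020) and Malinovsky et al. (2020), whose convergence guarantees rest on convexity or nonexpansiveness.

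A larger literature compares FedAvg with gradient descent on $f$ itself (e.g. Karimireddy et al., 2020; Koloskova et al., 2020; Glasgow et al., 2022; Wang et al., 2022). For general smooth clients, this comparison has an error of order $\eta KL\zeta$, which is already attained by quadratics. A Taylor expansion shows that the leading error term is a gradient (Nichol et al., 2018; Dandi et al., 2022). Clients that take exact proximal steps, as in FedProx (Li et al., 2020), follow the gradient of a Moreau envelope (Dinh et al., 2020). Mishchenko et al. (2023) show that the gradient after one explicit step approximates the Moreau gradient to second order. The first half of our Theorem 2 extends their estimate to $K$ steps.

Our lower bound hides a fixed point at the end of a long path. This device is due to Hirsch et al. (1989), and its Euclidean version to Rubinstein (2016); see also Babichenko & Rubinstein (2017). We need dimension-free bounds on higher derivatives, so we give a smooth version with a full proof. Daskalakis et al. (2021) use Brouwer problems to obtain lower bounds for constrained min-max optimisation. In our setting the global problem is an unconstrained quadratic minimisation, and the difficulty comes entirely from the local steps.

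### 1.2 Preliminaries

A *system* is a list of continuously differentiable losses $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$, and its *global loss* is their mean $f$. Given a step size $\eta>0$ and a number of local steps $K$, the local iterates of client $m$ from $x$ are
$$x_{m,0}=x,\qquad x_{m,k+1}=x_{m,k}-\eta\nabla f_m(x_{m,k}).$$
We write $\tau=\eta K$. The *update field* is
$$G(x)=\frac1{MK}\sum_{m=1}^M\sum_{k=0}^{K-1}\nabla f_m(x_{m,k}).$$
One round of FedAvg maps $x$ to $x-\tau G(x)$, so its fixed points are the zeros of $G$. All norms are Euclidean norms, or the induced operator norms.

## 2 Theoretical Framework

We next specify the systems under study, and the sense in which FedAvg may resemble gradient descent.

### 2.1 Defining Regularity and Redistribution

**Definition 1.** Let $L,\zeta>0$ and $\rho\in(0,\infty]$. A system is *$(L,\zeta,\rho)$-regular* if:

1. $f$ is bounded below, and each $\nabla f_m$ is $L$-Lipschitz.
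2. $\frac1M\sum_m\|\nabla f_m(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.
3. Either $\rho=\infty$, or each $f_m$ is $C^3$ with $\|D^3f_m\|\le\rho$.

The first two conditions are the usual ones in non-convex analyses of FedAvg, and the third can be dropped by taking $\rho=\infty$. Whenever we discuss regular systems, we assume that $\tau L\le1/50$. Our results are stated in terms of
$$\epsilon_\star=\tau^2\zeta\cdot\min\{L^2,\rho\zeta\}.$$
If $\rho=\infty$, then $\epsilon_\star=(\eta KL)^2\zeta$.

**Definition 2.** Two systems $(f_m)$ and $(f_m+h_m)$ differ by *redistribution* if $\sum_m h_m=0$.

If $K=1$ then $G=\nabla f$, and so $G$ is invariant to redistribution.

### 2.2 Surrogate Losses

**Definition 3.** A $C^1$ function $\Phi$ that is bounded below is an *$\epsilon$-surrogate* if
$$\|\nabla\Phi(x)-G(x)\|\le\epsilon+\tfrac14\|G(x)\|\qquad\text{for all }x.$$

We allow a relative error because it does not obstruct descent. The absolute error $\epsilon$ is what limits convergence:

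**Proposition 1.** *If a regular system has an $\epsilon$-surrogate $\Phi$, then the FedAvg iterates $x^0,x^1,\dots$ satisfy*
$$\frac1R\sum_{r<R}\|G(x^r)\|^2\le\frac{5(\Phi(x^0)-\inf\Phi)}{\tau R}+\frac52\epsilon^2.$$

### 2.3 Background Results

We will use the following standard client-drift estimates. Appendix B includes their proof.

**Proposition 2.** *For a regular system, $G$ is $2L$-Lipschitz, and*
$$\|G-\nabla f\|\le\tau L(\|\nabla f\|+\zeta),\qquad \|\nabla f\|+\zeta\le2(\|G\|+\zeta).$$

In particular, $f$ is a $2\tau L\zeta$-surrogate. This is the first-order guarantee that we will improve.

## 3 The Dynamics of Federated Averaging

We first consider arbitrary smooth systems. We then give matching upper and lower bounds for regular systems.

### 3.1 Arbitrary Update Fields

**Theorem 1.** *Let $\eta>0$ and $K\ge2$. Let $f:\mathbb R^d\to\mathbb R$ and $V:\mathbb R^d\to\mathbb R^d$ be smooth, and let $X\subset\mathbb R^d$ be compact. Then there is a system of $d+1$ smooth clients with global loss $f$ such that $G=V$ on $X$.*

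Here $f$ and $V$ are unrelated. For example, we may take $V=-\nabla f$, in which case FedAvg performs gradient *ascent* on $X$. The theorem holds for arbitrarily small $\eta$, because the redistribution can be enlarged to compensate. This makes $L$ and $\zeta$ large, and so it is natural to ask what remains possible when they are fixed.

### 3.2 Convergence to Second Order

**Theorem 2.** *Every $(L,\zeta,\rho)$-regular system has a $45\epsilon_\star$-surrogate $\Phi$ such that $|\Phi-f|\le\tau(\|\nabla f\|^2+\zeta^2)$.*

When $L^2\le\rho\zeta$, the surrogate is an average of Moreau envelopes,
$$\Phi(x)=\frac1{MK}\sum_{m=1}^M\sum_{k=0}^{K-1}\min_p\Big\{f_m(p)+\frac{\|p-x\|^2}{2k\eta}\Big\},\tag{1}$$
where the term with $k=0$ is read as $f_m(x)$. Thus, up to second order, FedAvg is a mixture of proximal methods.

**Corollary 1.** *For every $(L,\zeta,\rho)$-regular system, with $\Delta=f(x^0)-\inf f$,*
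$$\Big(\frac1R\sum_{r<R}\|G(x^r)\|^2\Big)^{1/2}\le72\,\epsilon_\star+\sqrt{\frac{10(\Delta/\tau+\zeta^2)}{R}}.$$

The residual is smaller than the one given by client drift by a factor of order $\eta KL$. The bound does not depend on the dimension or on the number of clients.

### 3.3 Intractability Below Second Order

Our next result is a quantitative counterpart to Theorem 1. For $B\ge1$, say that a smooth map $v:\mathbb R^n\to\mathbb R^n$ is *$B$-bounded* if $\|D^jv\|\le B$ everywhere for $j=0,1,2,3$.

**Theorem 3.** *For each $B\ge1$ and $\delta>0$ there is a $c>0$ with the following property. Fix $L,\zeta,\rho,\eta$ and $K\ge2$. Then there are $\ell>0$ and $a\in[c\epsilon_\star,\ell/\tau]$ such that, for every $n$ and every $B$-bounded $v$, some $(L,\zeta,\rho)$-regular system of four smooth clients on $\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfies:*

1. *The global loss is a strongly convex quadratic that does not depend on $v$, and $G$ has a zero.*
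2. *$G(\ell x,0,0)=(aW(x),0,0)$, where $\|W(x)-(x-v(x))\|\le\delta$ if $\|x\|\le2B$, and $\|W(x)\|\ge\frac12$ otherwise.*
3. *$\|G(\ell x,s,y)\|\ge\frac a2\|W(x)\|$ for all $x,s,y$.*
4. *The client losses at $(\ell x,s,y)$ depend on $v$ only through $v(x)$.*

In words, FedAvg simulates the field $x-v(x)$ on an invariant subspace, at the scale $\epsilon_\star$. Leaving that subspace can reduce the update by a factor of at most two. Taking $v$ to be a rotation gives:

**Corollary 2.** *There is an absolute $c>0$ such that, for all $L,\zeta,\rho,\eta$ and $K\ge2$, some $(L,\zeta,\rho)$-regular system on $\mathbb R^5$ has a starting point from which $\|G(x^r)\|\ge c\epsilon_\star$ in every round. This system has no $(c\epsilon_\star/2)$-surrogate.*

Theorem 2 and Corollary 1 are therefore tight in their dependence on $\epsilon_\star$. It might still be hoped that another algorithm could find the fixed point that FedAvg misses. To rule this out, we allow a very strong form of access: a *query* at a point returns the values and all derivatives of all client losses at that point.

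**Theorem 4.** *There are absolute constants $c,d_0>0$ such that the following holds for all $L,\zeta,\rho,\eta$, all $K\ge2$, and all $d\ge d_0$. For every randomised algorithm making at most $e^{cd}$ queries, there is an $(L,\zeta,\rho)$-regular system of four smooth clients on $\mathbb R^d$ on which its output $z$ satisfies*
$$\|G(z)\|\ge c\,\epsilon_\star$$
*with probability at least $2/3$. This system has a fixed point, and its global loss is a strongly convex quadratic that is known to the algorithm.*

A round of FedAvg costs at most $4K$ queries here, so the theorem covers server momentum, adaptive optimisers, and all server step-size schedules. If FedAvg is started at the minimiser of $f$, then by Corollary 1 it reaches $\|G\|\le73\epsilon_\star$ within $\lceil10\zeta^2/\epsilon_\star^2\rceil$ rounds, in any dimension. Improving this accuracy by an absolute constant factor costs $e^{\Omega(d)}$ queries.

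## 4 Discussion

We have determined, up to absolute constants, how far FedAvg can be from a gradient method. The quantity $\epsilon_\star$ is the worst-case error of the best surrogate, the size at which the update can persist forever, and the accuracy at which finding a fixed point becomes intractable. Treating the update as a gradient is thus justified to one order beyond what drift bounds show, and in general no further. This also separates FedAvg from exact proximal methods, which have an exact surrogate and hence no such threshold.

These results concern whether the iterates *settle*. They do not say that $f$ is hard to minimise, and Corollary 1 does not improve the known bounds on $\|\nabla f\|$. Our hard instances are worst-case constructions with non-convex clients. Non-convexity is needed, since a round of FedAvg with convex clients is nonexpansive. We have also assumed exact gradients and full participation, and have not optimised the constants. It would be interesting to determine the threshold with stochastic local steps, and for the losses of particular neural architectures.

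## A Why Is the Threshold of Second Order?

This appendix gives intuition only, and the proofs do not rely on it. Write $g$ and $H$ for a client's gradient and Hessian at $x$. Formally, its gradient after $k$ steps is
$$g-k\eta Hg+\tfrac12\eta^2k(k-1)H^2g+\tfrac12\eta^2k^2D^3f_m[g,g]+\cdots.$$
Both $Hg=\frac12\nabla\|g\|^2$ and $2H^2g+D^3f_m[g,g]=\nabla(g^\top Hg)$ are gradients. After removing them and averaging over $k$, the leading remainder is $-\frac16\eta^2(K^2-1)H^2g$.

Each factor in $H^2g$ can average to zero over the clients while their product does not. Our construction uses this as follows. The gradient pushes an auxiliary scalar $s$. One Hessian block turns motion in $s$ into motion of an auxiliary vector $y$ along $v(x)$. A second block turns motion in $y$ into motion in $x$. The four clients use the four sign patterns for $(s,y)$, so each link cancels in the global loss, while the effect of the whole chain on $x$ is the same for every client.

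## B Proofs

We begin with the two propositions of Section 2, and then follow the order of Section 3.

**Proof of Proposition 2.** Fix a client, let $x_k$ be its local iterates from $x$, and let $g=\nabla f_m(x)$. One step multiplies the gradient norm by at most $1+\eta L$, and $(1+\eta L)^K\le2$. Hence, for $k\le K$,
$$\|\nabla f_m(x_k)\|\le2\|g\|,\qquad\|x_k-x\|\le2k\eta\|g\|,\qquad\|\nabla f_m(x_k)-g\|\le2k\eta L\|g\|.\tag2$$
The mean of $\|g\|$ over the clients is at most $\|\nabla f\|+\zeta$. Averaging the last bound in (2) gives the first inequality, and rearranging gives the second. In the same way, the local iterates from $x$ and $x'$ satisfy
$$\|x_k-x_k'\|\le2\|x-x'\|,\qquad\|(x_k-x'_k)-(x-x')\|\le2\tau L\|x-x'\|.\tag3$$
The first of these shows that $G$ is $2L$-Lipschitz. ∎

**Proof of Proposition 1.** Let $u=\|G(x^r)\|$. On the segment from $x^r$ to $x^{r+1}$, the field $G$ is within $2L\tau u\le u/25$ of $G(x^r)$. So $\nabla\Phi$ is within $\epsilon+0.3u$ of $G(x^r)$ on this segment. Integrating,
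$$\Phi(x^{r+1})-\Phi(x^r)\le-\tau(0.7u^2-\epsilon u)\le-\tau(0.2u^2-0.5\epsilon^2).$$
Summing over $r$ gives the claim. ∎

### B.1 Arbitrary Update Fields

**Proof of Theorem 1.** Let $M=d+1$, let $e_1,\dots,e_d$ be the standard basis, and put $e_M=0$. Define
$$w(x)=\big(x+M\nabla f(x)-MK\,V(x)\big)/\eta.$$
For $m\le d$, integrate along the $m$-th coordinate to obtain a smooth $\psi_m$ with $\partial_m\psi_m=w_m$. Let $\psi_M=Mf-\sum_{m\le d}\psi_m$. For a large $T$, let $b_m=Te_m$ for $m\le d$, and $b_M=-\sum_{m\le d}b_m$.

Consider the $2M+1$ balls of radius $R$ centred at $0$ and at the points $-\eta b_m$ and $-2\eta b_m$. We prescribe $f_m$ on three of them:
$$f_m(u)=\begin{cases}\psi_m(u)+\langle b_m,u\rangle&\text{around }0,\\ \langle b_m,u\rangle+\frac12\langle e_m,u+\eta b_m\rangle^2&\text{around }-\eta b_m,\\0&\text{around }-2\eta b_m.\end{cases}$$
Starting from $x\in X$, a step with the first formula uses the gradient $\nabla\psi_m(x)+b_m$. A subsequent step with the second formula uses the gradient $b_m+\langle e_m,x-\eta w(x)\rangle e_m$.

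The resulting points are within a distance of $-\eta b_m$ and $-2\eta b_m$, respectively, that is bounded on $X$ and independent of $T$. Choose $R$ larger than this bound and larger than $\max_X\|x\|$. Then choose $T$ so that the balls of radius $R+1$ are disjoint. The first two local steps are now as described, and all later local gradients vanish. Since $\sum_mb_m=0$,
$$K\,G(x)=\nabla f(x)+(x-\eta w(x))/M=K\,V(x).$$

It remains to extend the functions $h_m=f_m-f$ so that they sum to zero. On the central ball they already do. On each other ball only one $h_m$ is prescribed, so we give its negative to one other client, and zero to the rest. Finally, we multiply the formulas belonging to each ball by a common smooth cutoff, equal to $1$ on that ball and supported in the enlarged ball. ∎

### B.2 Convergence to Second Order

**Proof of Theorem 2.** We construct a $2\tau^2L^2\zeta$-surrogate and, if $\rho<\infty$, a $45\tau^2\rho\zeta^2$-surrogate. The theorem follows by choosing between them.

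Both will satisfy the stated bound on $|\Phi-f|$. Since $\|\nabla f\|^2\le2L(f-\inf f)$, that bound implies
$$\inf f-\tau\zeta^2\le\Phi\le\inf f+2(f-\inf f)+\tau\zeta^2,\tag4$$
so both are bounded below. We keep the notation of (2), and note that the mean of $\|g\|^2$ over the clients is at most $\|\nabla f\|^2+\zeta^2$.

*The first surrogate.* Let $t=k\eta$ with $0<k<K$, and let $E_t(x)$ be the minimum in (1). The function being minimised is strongly convex, and its minimiser satisfies $p=x-t\nabla f_m(p)$. The standard formula for the gradient of a Moreau envelope gives that $E_t$ is $C^1$, with $\nabla E_t(x)=\nabla f_m(p)$.

From $\|\nabla f_m(p)-g\|\le tL\|\nabla f_m(p)\|$ we get $\|\nabla f_m(p)\|\le2\|g\|$, and hence
$$\|p-(x-tg)\|\le2t^2L\|g\|.$$
Summing the last bound in (2) gives $\|x_k-(x-tg)\|\le t^2L\|g\|$. Therefore
$$\|\nabla f_m(x_k)-\nabla E_t(x)\|\le3(k\eta L)^2\|g\|.$$
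Averaging over $k$ and $m$, and applying Proposition 2,
$$\|G-\nabla\Phi\|\le(\tau L)^2(\|\nabla f\|+\zeta)\le2(\tau L)^2\zeta+\tfrac14\|G\|.$$
Moreover, the minimand is at least $f_m(x)+\langle g,p-x\rangle+\|p-x\|^2/(4t)$. Thus $f_m(x)-t\|g\|^2\le E_t(x)\le f_m(x)$, which bounds $|\Phi-f|$.

*The second surrogate.* Let $H=\nabla^2f_m(x)$ and $P_k=\eta\sum_{j<k}(I-\eta H)^j$, so that $(I-\eta H)^k=I-HP_k$. We have $\|P_k\|\le2\tau$. The derivative of $P_k$ in any unit direction has norm at most $\eta\sum_{j<k}2j\eta\rho\le\tau^2\rho$. Hence $\Psi_{m,k}=\frac12g^\top P_kg$ satisfies
$$|\Psi_{m,k}|\le\tau\|g\|^2,\qquad\|\nabla(f_m-\Psi_{m,k})-(I-\eta H)^kg\|\le\tfrac12\tau^2\rho\|g\|^2.$$
By (2), the Hessian is within $2\tau\rho\|g\|$ of $H$ on the segment from $x_j$ to $x_{j+1}$. So
$$\|\nabla f_m(x_{j+1})-(I-\eta H)\nabla f_m(x_j)\|\le4\eta\tau\rho\|g\|^2.$$
Unrolling this recursion gives $\|\nabla f_m(x_k)-(I-\eta H)^kg\|\le8\tau^2\rho\|g\|^2$. If $\Psi$ is the mean of the $\Psi_{m,k}$, we obtain
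$$|\Psi|\le\tau(\|\nabla f\|^2+\zeta^2),\qquad\|G-\nabla(f-\Psi)\|\le9\tau^2\rho(\|\nabla f\|^2+\zeta^2).$$

We switch this correction off where the gradient is large. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $1$ and to $0$ above $2$, with $|\chi_0'|\le2$. Let $\chi=\chi_0(\|\nabla f\|/\zeta)$ and $\Phi=f-\chi\Psi$. The bound on $|\Phi-f|$ is immediate, and
$$\nabla\Phi-G=\chi\big(\nabla(f-\Psi)-G\big)+(1-\chi)(\nabla f-G)-\Psi\nabla\chi.$$
The first term has norm at most $45\tau^2\rho\zeta^2$. The other two vanish unless $\|\nabla f\|\ge\zeta$. In that case, their norms sum to at most
$$2\tau L\|\nabla f\|+5\tau\zeta^2\cdot2L/\zeta\le12\tau L\|\nabla f\|\le\tfrac14\|G\|,$$
because $\|G\|\ge(1-2\tau L)\|\nabla f\|$ and $\tau L\le1/50$. ∎

**Proof of Corollary 1.** By (4), $\Phi(x^0)-\inf\Phi\le2\Delta+2\tau\zeta^2$. Apply Proposition 1, and note that $\frac52\cdot45^2\le72^2$. ∎

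### B.3 Intractability Below Second Order

**Proof of Theorem 3.** Let $\alpha\in(0,\frac12]$ be a small constant, to be chosen in terms of $B$ and $\delta$. In Steps 1–4 we assume that $\tau\le\alpha/50$, and build a $(1,2,1)$-regular system with $\ell=1$. Step 5 rescales it. Constants in $O(\cdot)$ depend only on $B$.

*Step 1: The system.* Let $\psi$ be smooth, with $\psi(t)=t$ on $[0,2B]$, $0\le\psi'\le1$, and $\psi$ constant beyond $2B+1$. In any dimension, let $\phi(u)=\psi(\|u\|)u/\|u\|$. This map is odd and bounded, and is the identity on the ball of radius $2B$. It satisfies $\|D\phi\|\le1$ and $\|\phi(u)\|\le\|u\|$, and its first three derivatives are $O(1)$.

Let $t_k=k\eta$ and $q_k=\eta\sum_{j<k}t_j$. Let $m_1$, $m_2$ and $\kappa$ be the means over $0\le k<K$ of $t_k$, $t_k^2$ and $t_k^2-q_k$. Since $K\ge2$,
$$0<m_1\le\frac\tau2,\qquad \frac{m_2}{m_1}\le\tau,\qquad\kappa=\frac{\eta^2(K^2-1)}6\in\Big[\frac{\tau^2}8,\frac{\tau^2}6\Big].$$
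With $p(x)=\langle\phi(x),v(x)\rangle$, define
$$h(x,s,y)=-s+\alpha\big\langle\phi(y),\ \phi(x)-\phi(s)v(x)\big\rangle-\alpha^2\frac{m_2}{m_1}\phi(s)p(x).$$
The first three derivatives of $h+s$ are bounded by $C_0\alpha$, for some $C_0\ge1$ depending only on $B$. Put
$$\lambda=8C_0\alpha,\qquad\mu=\alpha^2(m_1+\kappa),\qquad f(x,s,y)=\frac\mu2\|x\|^2+\frac\lambda2(s^2+\|y\|^2).$$
The four clients are
$$f(x,s,y)+h(x,\sigma_1s,\sigma_2y),\qquad\sigma_1,\sigma_2\in\{\pm1\}.$$
Every term of $h$ is odd in $s$ or in $y$, so the global loss is $f$. We have $\mu\le\lambda$, and the system is $(1,2,1)$-regular once $\lambda\le\frac12$. Item 4 holds by inspection.

Let $Q=\nabla^2f$. A round of FedAvg is the linear contraction $(I-\eta Q)^K$ plus a bounded continuous map. It therefore maps a large ball into itself, and has a fixed point by Brouwer's theorem. This proves item 1.

*Step 2: The local iterates.* Start from $(x,0,0)$. The four trajectories are images of each other under the sign changes. Hence the last two components of $G(x,0,0)$ vanish, and the first can be computed from the client with $\sigma_1=\sigma_2=1$. Call its iterates $(x_k,s_k,y_k)$, and write $N_x=1+\|x\|$.

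Since $0<\eta\lambda<1$, the bounds on $\nabla h$ give
$$|s_k|\le2\tau,\qquad\|y_k\|\le C_0\alpha\tau,\qquad s_k=t_k+O(\alpha\tau).$$
In particular, $\phi$ is the identity near $s_k$ and $y_k$. Thus
$$\nabla_xh(x_k,s_k,y_k)=\alpha\big(D\phi(x_k)-s_kDv(x_k)\big)^\top y_k-\alpha^2\frac{m_2}{m_1}s_k\nabla p(x_k).\tag5$$
Both this vector and $\mu$ are $O(\alpha^2\tau)$, so $x_k=x+O(\alpha^2\tau^2N_x)$.

The recursion for $y$ is
$$y_{k+1}=y_k-\eta\lambda y_k-\eta\alpha\big(\phi(x_k)-s_kv(x_k)\big).$$
Summing it, and inserting the estimates above,
$$y_k=-\alpha\big(t_k\phi(x)-q_kv(x)\big)+O(\alpha^2\tau^2N_x).\tag6$$

*Step 3: The update on the subspace.* In (5), replace $x_k$ by $x$ and $s_k$ by $t_k$. Since $y_k=O(\alpha\tau)$, this incurs an error of $O(\alpha^3\tau^2N_x)$. Substituting (6) incurs an error of the same order. With all functions evaluated at $x$, we are left with
$$\alpha^2\Big[-t_kD\phi^\top\phi+q_kD\phi^\top v+t_k^2Dv^\top\phi-t_kq_kDv^\top v-\frac{m_2}{m_1}t_k\nabla p\Big].$$
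Here $t_kq_k=O(\tau^3)=O(\alpha\tau^2)$, and $Dv^\top\phi=\nabla p-D\phi^\top v$. When we average over $k$, the two multiples of $\nabla p$ cancel. Adding the mean of $\mu x_k$, we find that the first component of $G(x,0,0)$ equals $\alpha^2\kappa W(x)$, where
$$W(x)=\frac{m_1}{\kappa}\big(x-D\phi^\top\phi\big)+\big(x-D\phi^\top v\big)+O(\alpha N_x).$$

If $\|x\|\le2B$, the first bracket is zero and the second is $x-v(x)$. If $\|x\|>2B$, take the inner product with $x/\|x\|$. The first bracket contributes at least $0$, and the second at least $\|x\|-B\ge\|x\|/2$. For small $\alpha$, this gives $\|W(x)\|\ge\|x\|/4\ge\frac12$. So item 2 holds with $a=\alpha^2\kappa$, once $\alpha$ is small enough in terms of $B$ and $\delta$.

*Step 4: The update off the subspace.* Let $z=(x,s,y)$ and $z'=(x,0,0)$. Each client gradient is the linear map $Q$ plus a $C_0\alpha$-Lipschitz map. By (3),
$$\|G(z)-G(z')-Q(z-z')\|\le(2\tau\lambda+2C_0\alpha)\|z-z'\|\le\tfrac\lambda2\|z-z'\|.$$
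Moreover, $Q(z-z')=\lambda(0,s,y)$. Projecting onto the last two components gives $\|G(z)\|\ge\frac\lambda2\|z-z'\|$. Projecting onto the first then gives
$$\|G(z')\|\le\|G(z)\|+\tfrac\lambda2\|z-z'\|\le2\|G(z)\|,$$
which is item 3.

*Step 5: Rescaling.* Given general parameters, let $L'=\alpha\min\{L,\sqrt{\rho\zeta}\}$ and $\ell=\zeta/(2L')$. Apply Steps 1–4 with the step size $\hat\eta=\eta L'$. This is allowed, since $\hat\tau=\tau L'\le\alpha/50$. Mark the resulting objects with hats, and set
$$f_m(z)=L'\ell^2\hat f_m(z/\ell).$$
These losses are $L'$-smooth, their heterogeneity is at most $2L'\ell=\zeta$, and their third derivatives are at most $L'/\ell\le2\alpha^2\rho\le\rho$. Their update field is $G(z)=\frac\zeta2\hat G(z/\ell)$. All four items therefore hold with
$$a=\tfrac\zeta2\alpha^2\hat\kappa\ge\alpha^4\epsilon_\star/16.$$
Finally, $\tau a/\ell=\hat\tau\alpha^2\hat\kappa\le1$. ∎

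**Proof of Corollary 2.** Let $n=2$. For $\|x\|\ge\frac12$, let $v(x)$ be $x/\|x\|$ rotated by $\pi/4$, and extend $v$ smoothly to the plane. Apply Theorem 3 with $\delta=\frac15$, and put $\theta=\tau a/\ell\in(0,1]$.

Suppose $\frac12\le\|x\|\le2$. Then a round maps $(\ell x,0,0)$ to $(\ell x^+,0,0)$, where
$$x^+=(1-\theta)x+\theta(v(x)+e),\qquad\|e\|\le\tfrac15.$$
Since $1/\sqrt2-\frac15>\frac12$, we have $\langle x^+,x/\|x\|\rangle\ge\frac12$. We also have $\|x^+\|\le2$, so the annulus is invariant. On it, the component of $x-v(x)$ orthogonal to $x$ has norm $1/\sqrt2$. Hence $\|G\|\ge a/2$ in every round. The claim about surrogates follows from Proposition 1 by letting $R\to\infty$. ∎

For Theorem 4, we need a smooth version of the path construction of Hirsch et al. (1989) and Rubinstein (2016).

**Lemma 1.** *There are absolute constants $B\ge1$, $c>0$ and $r\in(0,1)$ such that, for all large $n$, some distribution over $B$-bounded maps $v:\mathbb R^n\to\mathbb R^n$ has the following property. Any algorithm that queries $v$ and all its derivatives at no more than $e^{cn}$ points finds an $x$ with $\|x-v(x)\|<r$ with probability at most $1/3$.*

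**Proof.** *Step 1: A random curve.* Let $\xi\le1/10$ be a small absolute constant. By Hoeffding's inequality and a union bound over normalised random sign vectors, there is a set $\mathcal U$ of $\lfloor e^{\xi^2n/4}\rfloor$ unit vectors whose pairwise inner products are at most $\xi$ in absolute value. Let $N=\lfloor\sqrt{|\mathcal U|}\rfloor$, and let $u_0,\dots,u_N$ be a uniformly random sequence of distinct elements of $\mathcal U$.

Fix a smooth $\beta\ge0$ that vanishes outside $(0,3)$ and has $\beta'>0$ on $(0,2]$. Let $\beta_i(t)=\beta(t-i)$ for $i\ge1$. Fix also a smooth $\beta_0$ with $\beta_0(t)=t$ for $t\le2$ and $\beta_0(t)=0$ for $t\ge3$. Define
$$\Gamma(t)=\sum_{i=0}^N\beta_i(t)u_i,\qquad t\in[-1,N].$$
At each $t$, at most three terms contribute to $\Gamma$ and its derivatives. So $\Gamma$ and its first five derivatives are bounded by an absolute constant $C_1$, independent of $\xi$. Note that $\Gamma(t)=tu_0$ for $t\le1$.

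Let $i(t)=\max\{0,\lfloor t-\frac12\rfloor\}$. The function $\beta$ is nondecreasing up to $2$, and $\beta'$ is bounded away from zero on $[\frac14,\frac32]$. So there is an absolute $b\in(0,1]$ such that, with $i=i(t)$:

- $\beta_i(t)-\beta_i(t')\ge b\min\{1,t-t'\}$ for all $t'<t$.
- $\beta_i(t)\ge b$ and $\beta_i'(t)\ge b$ if $t\ge1$.

A linear combination of at most six elements of $\mathcal U$ has norm at least half of its largest absolute coefficient, since their Gram matrix is at least $(1-5\xi)I$. For small $\xi$, we therefore have:

(a) $\|\Gamma(t)-\Gamma(t')\|\ge\frac b2\min\{1,|t-t'|\}$, and hence $\|\Gamma'\|\ge\frac b2$.

(b) $\|(1-\theta)\Gamma(t)+\theta\Gamma'(t)\|\ge\frac b2$ for $t\ge1$ and $\theta\in[0,1]$.

(c) $\langle\Gamma(t),u_{i(t)}\rangle\ge\frac b2$ for $t\ge1$.

*Step 2: The map.* Let $r\le b/16$ be small, and let the *tube* be the set of points at distance less than $4r$ from the curve. If $\Gamma(t)$ and $\Gamma(t')$ are both at distance less than $4r$ from $x$, then $|t-t'|<16r/b$ by (a). Between $t$ and $t'$, the second derivative of $\frac12\|x-\Gamma\|^2$ is
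$$\|\Gamma'\|^2-\langle x-\Gamma,\Gamma''\rangle\ge b^2/4-C_1(4r+16C_1r/b)\ge b^2/8,$$
provided that $r$ is small enough. Each $x$ in the tube thus has a unique nearest parameter $t=t(x)$, which depends continuously on $x$.

Write $\nu=x-\Gamma(t)$. When $-1<t<N$, we have $\nu\perp\Gamma'(t)$. By the implicit function theorem, $t(x)$ is smooth there, with
$$\nabla t=\frac{\Gamma'(t)}{\|\Gamma'(t)\|^2-\langle\nu,\Gamma''(t)\rangle}.$$
The denominator is at least $b^2/8$. Differentiating twice more shows that the first three derivatives of $t$ and $\nu$ are bounded by absolute constants.

Choose smooth cutoffs, with derivative bounds independent of $N$, as follows:

- $\chi\in[0,1]$ equals $1$ on $[-\frac14,N-1]$ and $0$ outside $(-\frac12,N-\frac12)$.
- $\omega_1\in[-1,1]$ equals $1$ on $[0,r]$ and $-1$ beyond $2r$.
- $\omega_2\in[0,1]$ equals $1$ on $[0,2r]$ and $0$ beyond $3r$.

Set
$$v(x)=\chi(t)\,\omega_2(\|\nu\|)\big(\Gamma(t)+\omega_1(\|\nu\|)\Gamma'(t)\big)$$
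in the tube, and $v=0$ outside it. This map vanishes near the boundary of the tube, and near all points with $t\in\{-1,N\}$. The cutoffs $\omega_1,\omega_2$ are constant near $0$. Hence $v$ is smooth, and $B$-bounded for an absolute $B$.

*Step 3: Approximate fixed points.* We claim that $\|x-v(x)\|\ge r$ unless $x$ is in the tube and $t(x)>N-1$. If $x$ is at distance at least $3r$ from the curve, then $v(x)=0$, and $\|x\|\ge3r$ because $\Gamma(0)=0$. Otherwise $\|\nu\|<3r$, and there are three cases.

- Suppose $t\le-\frac12$. Then $v(x)=0$ and $\|x\|\ge\frac12-3r\ge r$.
- Suppose $-\frac12<t\le1$. Then $v(x)-x$ is $-\nu$ plus a multiple of $u_0$, and $\nu\perp u_0$. This suffices if $\|\nu\|\ge r$. If $\|\nu\|<r$, the multiple is $\chi(t)-(1-\chi(t))t\ge\frac14$.
- Suppose $1<t\le N-1$. If $\|\nu\|\le2r$, then $v(x)-x=\omega_1\Gamma'-\nu$. These two terms are orthogonal, and either $\|\nu\|\ge r$, or $\omega_1=1$ and (a) applies. If $\|\nu\|>2r$, then $x-v(x)=(1-\omega_2)\Gamma+\omega_2\Gamma'+\nu$. By (b), this has norm at least $\frac b2-3r\ge r$.

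*Step 4: Simulating queries.* Say that $x$ *touches* $u\in\mathcal U$ if $\|x\|\le C_1+1$ and $\langle x,u\rangle\ge b/4$. By (c), a point in the tube with $t(x)\ge1$ touches $u_{i(t(x))}$. If $x$ touches $j$ vectors, then applying Cauchy–Schwarz to their sum gives
$$(jb/4)^2\le(C_1+1)^2(j+j^2\xi).$$
Let $j_0=32(C_1+1)^2/b^2$, and take $\xi\le1/j_0$. Then $j\le j_0$.

Reveal $u_0,\dots,u_3$ for free. A *lookup* of $u\in\mathcal U$ reports whether $u$ is in the sequence. If $u=u_i$, it also reveals the sequence up to index $\min\{i+3,N\}$. To answer a query at $x$, look up every vector that $x$ touches, and let $J$ be the largest index revealed so far. The curve is then known on $[-1,J]$.

If $x$ is in the tube, then $t(x)<i(t(x))+\frac32$, so either $t(x)<J$ or $J=N$. The known part of the curve therefore determines whether $x$ is in the tube. If it is, that part also determines $v$ near $x$. If it is not, then $v=0$ near $x$. So each query can be answered with at most $j_0$ lookups.

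Treat the algorithm's output as one further query. By Step 3, a successful output touches some $u_i$ with $i\ge N-2$, and so forces $J=N$.

*Step 5: Counting.* Suppose there are at most $N/4-1$ lookups. Call a lookup *lucky* if it names an element of the sequence that has not yet been revealed. Every other lookup increases $J$ by at most $3$, so $J=N$ requires a lucky lookup.

Before the first lucky lookup, the unrevealed entries are uniformly distributed among the vectors that have been neither revealed nor reported absent. There are at least $N^2-2N$ such vectors. The probability of ever making a lucky lookup is thus at most
$$\frac N4\cdot\frac N{N^2-2N}\le\frac13$$
for $N\ge8$. Since $N=e^{\Omega(n)}$ and $j_0$ is an absolute constant, the lemma follows. ∎

**Proof of Theorem 4.** Suppose first that $d=2n+1$. Draw $v$ as in Lemma 1, and apply Theorem 3 with $\delta=r/2$. By item 4, each query to the clients can be answered with one query to $v$.

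Suppose that the output $z=(\ell x,s,y)$ satisfies $\|G(z)\|<ar/4$. Item 3 gives $\|W(x)\|<r/2$. Item 2 then gives $\|x\|\le2B$ and $\|x-v(x)\|<r$. By Lemma 1, this happens with probability at most $1/3$ over $v$ and the algorithm's randomness. It therefore happens with probability at most $1/3$ for some fixed $v$. Since $B$ and $r$ are absolute constants, $ar/4$ is at least an absolute multiple of $\epsilon_\star$. Item 1 supplies the fixed point and the known global loss.

If $d$ is even, add one coordinate $w$, and add $\frac L2w^2$ to every client. This preserves regularity and strong convexity. It also leaves the other components of $G$ unchanged, and the new component vanishes at $w=0$. ∎
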